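# Coordinate Descent With Arbitrary Penalties Converges for Almost All Data

Claude

*Autonomous unpublished manuscript*

We study cyclic coordinate descent for penalized least squares with any number of predictors. Existing convergence theorems restrict the penalty, assume that the iterates have a limit point, or modify the algorithm. We show that for almost all data none of this is needed. For every even, lower semicontinuous penalty that is nondecreasing in the size of the coefficient, the iterates converge to a coordinate-wise minimum from every starting point. Under a mild condition on the thresholding operator, the rate is linear whenever the limit does not interpolate the response. For a large class of concave penalties, including the bridge, log, SCAD and MC+ families, linear convergence holds for every design and almost every response. Two examples show that the exceptional data cannot be dispensed with.

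KEY WORDS: Error bound; Generic convergence; Linear rate; Nonconvex optimization; Sparse regression; Thresholding.

## 1. INTRODUCTION

Let $y\in\mathbb R^n$ be a response and $X=[x_1,\dots,x_p]$ a design whose columns have unit norm, possibly with $p\gg n$. Sparse linear models are commonly fitted by minimizing

$$Q(\beta)=\tfrac12\|y-X\beta\|^2+\sum_{j=1}^pP(\beta_j).\tag{1}$$

The *SparseNet* algorithm of Mazumder, Friedman, and Hastie (2011), henceforth MFH, does this by exact minimization over one coordinate at a time. Their Theorem 4 asserts that the iterates converge when $P$ is even, $P'$ is nonnegative and bounded, and $\inf P''>-1$ on the positive half-line.

The curvature condition excludes the bridge penalties, much of the log family, and hard thresholding. There is also a difficulty within the permitted class. The proof in MFH shows that the steps are square summable, which implies neither boundedness nor convergence.

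Later work supplies convergence under further assumptions. Xu and Yin (2017) assume the Kurdyka–Łojasiewicz (KL) inequality and a finite limit point. Jiao et al. (2021) prove a linear rate for MC+ and SCAD, again given a limit point, and ask whether that assumption can be removed. For discontinuous thresholding operators, convergence has been obtained by shortening the steps (Zeng et al. 2014) or by inserting additional ones (Hazimeh and Mazumder 2020).

We leave the algorithm unchanged and exclude a null set of data instead. This article makes three contributions.

1. We prove convergence for *every* penalty and almost all $(X,y)$. No smoothness, continuity, concavity, curvature bound, KL inequality or coercivity is assumed. We also give a linear rate.
2. For concave penalties that have a continuous thresholding operator, or are strictly concave and unbounded, we prove convergence for *every* design and almost all $y$. Here too we give a linear rate.
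3. We show that exceptional responses occur even under the hypotheses of MFH, so their theorem needs some such qualification. We also show that exceptional designs occur.

Our results concern the iterates in exact arithmetic. We do not study the statistical quality of the limit, and the constants in our rates depend on the run.

Section 2 describes the penalties and the algorithm. Section 3 states the theorems, and Section 4 applies them to the standard families. Section 5 treats the exceptional data, and Section 6 compares our approach with others. The main proofs are in the Appendix.

## 2. THRESHOLDING OPERATORS OF GENERAL PENALTIES

A *penalty* is an even, lower semicontinuous function $P:\mathbb R\to[0,\infty)$ that is nondecreasing on $[0,\infty)$, with $P(0)=0$. We call $b$ a *minimizer at $z$* if it minimizes $\frac12(b-z)^2+P(b)$. A *thresholding operator* is any function $S$ such that $S(z)$ is a minimizer at $z$ for all $z$. Thus ties are broken by an arbitrary but fixed rule.

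**Lemma 1.**

(a) If $b$ and $b'$ are minimizers at $z$ and $z'$, and $z<z'$, then $b\le b'$. Hence $S$ is nondecreasing, and its set $D$ of discontinuities is countable. The smallest and largest minimizers at $z$ are $S(z-)$ and $S(z+)$.

(b) $S(z)$ lies between $0$ and $z$.

(c) If $P$ is bounded, then $z-S(z)\to0$ as $|S(z)|\to\infty$.

*Proof.* Adding the two optimality inequalities gives $(b-b')(z-z')\ge0$. Limits of minimizers are minimizers by lower semicontinuity, and (a) follows. A point outside the segment from $0$ to $z$ is strictly improved by projecting it onto the segment, which gives (b). Part (c) follows from $\frac12(z-S(z))^2\le P(z)-P(S(z))\le\sup P-P(S(z))$. ∎

From a starting point $\beta^0$, sweep $k=1,2,\dots$ of coordinate descent computes

$$\beta_j^k=S(z_j^k),\qquad z_j^k=x_j^T\Big(y-\sum_{i<j}x_i\beta_i^k-\sum_{i>j}x_i\beta_i^{k-1}\Big),\qquad j=1,\dots,p.\tag{2}$$

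We call $\{\beta^k\}$ a *run*. It converges *linearly* to $\beta^*$ if $\|\beta^k-\beta^*\|\le Mq^k$ for some $M<\infty$ and $q<1$.

A *coordinate-wise minimum* is a point at which no change in a single coordinate lowers $Q$. Let $W$ be the strictly upper triangular part of $X^TX$. At a coordinate-wise minimum, summing the $p$ univariate inequalities gives

$$Q(\beta+\alpha d)-Q(\beta)\ge\alpha^2d^TWd\qquad\text{for all }\alpha\text{ and }d.$$

All lower directional derivatives are therefore nonnegative. This is the sense in which MFH use the word "minimum"; see their Equation (A.1).

## 3. CONVERGENCE ANALYSIS

### 3.1 Arbitrary Penalties

"Almost all $(X,y)$" refers to surface measure on the unit sphere for each column, and Lebesgue measure for $y$.

**Theorem 1.** Let $n\ge3$ and $p\ge1$. Let $P$ be any penalty and $S$ a thresholding operator for it. For almost all $(X,y)$, the following hold for every starting point.

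(a) The run converges to a coordinate-wise minimum $\beta^*$ of $Q$.

(b) If $S$ maps null sets to null sets and $X\beta^*\ne y$, the convergence is linear.

The condition on $S$ holds whenever $S$ is locally Lipschitz outside a countable set. In particular it holds under the hypotheses of MFH, which make $S$ Lipschitz. For almost all data, $X\beta^*\neq y$ is automatic when $\beta^*$ has fewer than $n$ nonzero entries.

For centered columns, apply the theorem in the orthogonal complement of the constant vector, with $n-1$ in place of $n$. Its conclusions then hold with probability one whenever the raw data have a joint density.

### 3.2 Arbitrary Designs

Designs with discrete or repeated predictors may fall in the null set of Theorem 1. The next result places no condition on the design.

**Theorem 2.** Let the penalty $P$ be concave on $[0,\infty)$, and suppose that either

(i) $S$ is continuous, or

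(ii) $P$ is strictly concave and unbounded on $(0,\infty)$.

Then for every $X$ and almost all $y$, every run converges to a coordinate-wise minimum. In case (i) the convergence is linear if $S$ is locally Lipschitz. In case (ii) it is linear if $S$ is Lipschitz near every point outside a countable set.

*Remark 1.* A coordinate-wise minimum need not be a local minimizer in the usual sense (see, e.g., Huang et al. 2013). A run started at such a point can stay there. Our theorems cover all starting points and make no claim of local minimality.

## 4. ILLUSTRATION VIA THE STANDARD PENALTY FAMILIES

(a) *LASSO, SCAD ($\gamma>2$) and MC+ ($\gamma>1$).* These penalties are concave on $[0,\infty)$, and $S$ is Lipschitz. Theorem 2(i) gives linear convergence for every design and almost every response. For such data, the assumption of Jiao et al. (2021) is unnecessary.

(b) *The bridge penalty $\lambda|b|^\gamma$, $0<\gamma<1$, and the log penalty $\lambda\log(1+\gamma|b|)/\log(1+\gamma)$.* Both are strictly concave and unbounded, with $P'''>0$ on $(0,\infty)$. A positive minimizer solves $b+P'(b)=z$ and has $1+P''(b)>0$, since equality would make it an inflection point. It is therefore a smooth function of $z$. Thus $S$ is smooth except at the ends of the interval on which it vanishes.

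Theorem 2(ii) gives linear convergence for every design and almost every response, whatever the tuning parameters. MFH report runs with several limit points for the log penalty. In exact arithmetic, this can occur only for a null set of responses.

(c) *Hard thresholding.* Theorem 1 gives convergence for almost all data, without the spacer steps or the condition on the starting point used by Hazimeh and Mazumder (2020). In a convergent run, each $z_j^k$ eventually stays in one of the three intervals on which $S$ is affine. Lemma A.6 then gives a linear rate, even if the limit interpolates.

The null sets do not depend on the starting point. Consequently, on a finite grid of tuning parameters fixed in advance, these conclusions hold simultaneously for all the warm-started runs of *SparseNet*.

## 5. THE ROLE OF THE EXCEPTIONAL DATA

**Proposition 1.**

(a) There is a penalty that is concave, unbounded and $C^2$ on $[0,\infty)$, with $P'$ positive and bounded and $\inf P''>-1$, for which some run fails to converge. The design has nine linearly independent columns.

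(b) There are a concave, piecewise linear penalty and a design with four columns such that, for every $y$ in a nonempty open set, some run fails to converge.

By (a), Theorem 4 of MFH does not hold for all data, and neither of our theorems can be extended to all responses. By (b), Theorem 1 cannot be extended to all designs, and Theorem 2 cannot be extended to all concave penalties.

## 6. OTHER APPROACHES TO CONVERGENCE

*Limit points and error bounds.* Tseng (2001) gives conditions under which limit points are stationary, and Breheny and Huang (2011) apply them to MC+ and SCAD. For the bridge penalty, Marjanovic and Solo (2014) prove subsequential convergence, and full convergence under a condition of restricted isometry type. For convex problems with rank-deficient designs, see Luo and Tseng (1992) and Khare and Rajaratnam (2014). Our passage from an error bound to a linear rate follows the Luo–Tseng scheme. The bound itself, Lemma A.5, needs no polyhedral structure.

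*The KL inequality.* The framework of Attouch, Bolte, and Svaiter (2013) requires this inequality, a limit point, and a decrease in $Q$ proportional to the squared step. Jiao et al. (2021) combine it with the KL exponent computed by Li and Pong (2018). Theorem 1 assumes none of the three. Conditional statements remain in use: the coordinate descent theorem of Yüzbaşı (2026), outside the strongly convex case, assumes bounded iterates and finitely many stationary points.

*Generic perturbations.* We use the Lipschitz parametrization of monotone graphs due to Minty (1962). Drusvyatskiy and Lewis (2011) use such a parametrization to prove nondegeneracy under almost every linear perturbation of an objective. Deducing convergence from a connected limit set and generically isolated stationary points is also familiar (Ostrowski 1973; Davis, Drusvyatskiy, and Jiang 2021).

These results do not transfer to (1) when $p>n$. Varying $y$ produces only linear perturbations in the row space of $X$, which is a null set. For a bounded penalty, every other linear perturbation makes $Q$ unbounded below. Moreover, MC+ has unbounded continua of interpolating stationary points on open sets of data. We therefore prove first that the *residuals* converge, and then recover the coefficients from the cyclic structure.

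*Counterexamples.* Proposition 1(a) is in the spirit of the smooth nonconvergent gradient trajectories discussed by Absil, Mahony, and Andrews (2005). Part (b) is modeled on the cycle of Powell (1973).

## APPENDIX A

We use the following facts, which come from Rademacher's theorem, the area and coarea formulas, and the extension theorem (Evans and Gariepy 1992, chap. 3).

- **(L1)** A locally Lipschitz map from an open subset of $\mathbb R^m$ to $\mathbb R^m$ is differentiable almost everywhere. It sends null sets to null sets, and it sends the set where its derivative is singular to a null set.
- **(L2)** A Lipschitz function $\mathbb R^m\to\mathbb R$ has zero gradient almost everywhere on the preimage of a null set.
- **(L3)** A Lipschitz map on a subset of $\mathbb R^m$ has a Lipschitz extension to $\mathbb R^m$.

We also use the fact that a bounded sequence whose steps tend to zero has a connected set of limit points (Ostrowski 1973).

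Define the closed set

$$\Gamma=\big\{(b,z-b):z\in\mathbb R,\ b\in\{S(z-),S(z),S(z+)\}\big\}.$$

If $(b,c)\in\Gamma$, then $b$ is a minimizer at $b+c$. Let $K$ be the countable additive group generated by the numbers $z,S(z-),S(z),S(z+)$ with $z\in D$.

Write $\beta(t)$ for the coefficient vector after $t$ single updates, and $r(t)=y-X\beta(t)$. Update $t$ concerns the coordinate $j(t)\equiv t\pmod p$. Put $r^k=r(pk)$ and $c_j^k=z_j^k-\beta_j^k$. Then $(\beta_j^k,c_j^k)\in\Gamma$, and $c_j^k$ is the inner product of $x_j$ with the residual just after that update. By (2),

$$c^k=X^Tr^k+W(\beta^k-\beta^{k-1}).\tag{A.1}$$

Since $X^TX=I+W+W^T$, every $v$ with $Xv=0$ satisfies

$$v^TW(\beta^m-\beta^k)=\sum_{l=k+1}^mv^Tc^l,\qquad v^TWv=-\tfrac12\|v\|^2.\tag{A.2}$$

### A.1 From Residuals to Coefficients

**Lemma A.1.** For any penalty and any data, if $r(t)$ converges, then the run converges to a coordinate-wise minimum.

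*Proof.* Let $r(t)\to r^*$ and $c^*=X^Tr^*$. The steps tend to zero, and $c^k\to c^*$. Let $I_j$ be the open interval $(\liminf_k\beta_j^k,\limsup_k\beta_j^k)$, possibly empty. Each $b\in I_j$ is a limit point of $\beta_j^k$, so $(b,c_j^*)\in\Gamma$. If $\beta_j^k\in I_j$, apply Lemma 1(a) to points $b$ on either side of it and let them approach it. This gives

$$c_j^k=c_j^*\quad\text{whenever }\beta_j^k\in I_j.\tag{A.3}$$

*The run is bounded.* Otherwise, along a subsequence, $\|\beta^m\|\to\infty$ and $\beta^m/\|\beta^m\|\to v$, with $Xv=0$. We claim that $v_jc_j^l\ge0$ for all $j$ and all large $l$.

Suppose $v_j>0$; the case $v_j<0$ is symmetric. Since $P(\beta_j^m)\le Q(\beta^0)$, the penalty is bounded, so $c_j^*=0$ by Lemma 1(c). If $\liminf_l\beta_j^l>0$, the claim follows from Lemma 1(b). If not, then $(0,\infty)\subset I_j$, so every $z>0$ is a minimizer at itself. Lemma 1 and evenness then make $S$ the identity, and $c^l=0$. This proves the claim.

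Fix a large $k$. By (A.2), $v^TW(\beta^m-\beta^k)\ge0$. Dividing by $\|\beta^m\|$ and passing to the limit gives $-\frac12\ge0$, a contradiction.

*The run converges.* Choose a limit point $\omega$ for which $J=\{j:\omega_j\in I_j\}$ has the largest cardinality. Suppose the run does not converge to $\omega$. Choose $\varepsilon>0$ so small that

- the run is outside the closed $\varepsilon$-ball about $\omega$ infinitely often;
- on the $2\varepsilon$-ball, each coordinate $j\in J$ lies in $I_j$;
- every nonempty $I_j$ has length greater than $\varepsilon$.

Take $\beta^{k_\nu}\to\omega$, and let $m_\nu$ be the first later index at which the run is outside the $\varepsilon$-ball. Along a subsequence, $\beta^{m_\nu}\to\omega'$ with $\|\omega'-\omega\|=\varepsilon$.

By maximality, $\omega'_j\notin I_j$ for $j\notin J$. For these $j$, each of $\omega_j$ and $\omega_j'$ equals the liminf or the limsup of $\beta_j^k$, so $\omega_j=\omega_j'$. Hence $v=\omega'-\omega$ is supported on $J$. Also $Xv=0$, since both points have residual $r^*$.

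By (A.3), $v^Tc^l=v^TX^Tr^*=0$ for $k_\nu<l\le m_\nu$ and large $\nu$. Then (A.2) gives $0=v^TWv=-\varepsilon^2/2$, a contradiction.

Finally, the limit satisfies $(\beta_j^*,x_j^Tr^*)\in\Gamma$ for all $j$, so it is a coordinate-wise minimum. ∎

### A.2 Limit Runs

The following definition records the possible long-run behavior, including jumps and escape to infinity. Let $U\subset\{1,\dots,p\}$, with $U=\emptyset$ if $P$ is unbounded. Put $\Gamma_j^U=\mathbb R\times\{0\}$ for $j\in U$, and $\Gamma_j^U=\Gamma$ otherwise.

A *limit run* consists of such a set $U$ and a sequence $b(t)\in\mathbb R^p$, $t\in\mathbb Z$, with residuals $\rho(t)=y-Xb(t)$, satisfying the following for $j=j(t)$.

- **(R1)** The vector $b(t)$ is obtained from $b(t-1)$ by adding a number $\delta(t)$ to coordinate $j$, and $(b_j(t),x_j^T\rho(t))\in\Gamma_j^U$.
- **(R2)** If $\delta(t)\ne0$, which we call a *move*, then $j\notin U$, and both $(b_j(t-1),x_j^T\rho(t-1))$ and $(b_j(t),x_j^T\rho(t))$ lie in $\Gamma\cap K^2$.

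In particular, $\delta(t)\in K$ for all $t$. A limit run without moves is a *rest point*.

**Lemma A.2.** Suppose that, for the given data, no limit run has a move and the rest points have only countably many residuals. Then every run converges to a coordinate-wise minimum.

*Proof.* The objective is nonincreasing and nonnegative along a run. Hence the residuals and the steps are bounded, and the decrease per update tends to zero.

Given $k_\nu\to\infty$, pass to a subsequence along which, for every $t\in\mathbb Z$, the coefficient vector, residual and step at time $pk_\nu+t$ converge. Call the limits $b(t)\in[-\infty,\infty]^p$, $\rho(t)$ and $\delta(t)$. The set $U$ of infinite coordinates does not depend on $t$, and it is empty unless $P$ is bounded. Let $j=j(t)$.

Suppose $j\in U$. Lemma 1(c) gives $x_j^T\rho(t)=0$. The old and new penalty values both tend to $\sup P$, so the decrease in $Q$ tends to $\delta(t)x_j^T\rho(t)+\frac12\delta(t)^2$. Thus $\delta(t)=0$.

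Suppose $j\notin U$. Then $(b_j(t),x_j^T\rho(t))\in\Gamma$, and the limiting input is

$$z=b_j(t)+x_j^T\rho(t)=b_j(t-1)+x_j^T\rho(t-1).$$

Since the decrease vanishes and $P$ is lower semicontinuous, the old value $a=b_j(t-1)$ is also a minimizer at $z$. If $\delta(t)\ne0$, then $z\in D$.

Furthermore, $a=b_j(t-p)$ belongs to $\{S(z'-),S(z'),S(z'+)\}$, where $z'$ is the limiting input at time $t-p$. If $z'\ne z$, Lemma 1(a) forces $a=S(z-)$ or $a=S(z+)$. In every case $a\in\{S(z-),S(z),S(z+)\}$, which proves (R2).

The vector $y-\rho(0)-\sum_{j\notin U}x_jb_j(0)$ lies in the span of $\{x_j:j\in U\}$, because that span is closed. We can therefore replace the infinite entries by fixed real numbers so that $\rho(t)=y-Xb(t)$ for all $t$. The result is a limit run.

By hypothesis it has no moves, whatever the sequence $k_\nu$. So the steps of the original run tend to zero, and every limit point of $r(t)$ is the residual of a rest point. The limit set of $r(t)$ is connected and countable, hence a single point. Lemma A.1 applies. ∎

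### A.3 Convergence for Almost All Data

The filled graph $\{(z,b):S(z-)\le b\le S(z+)\}$ is parametrized by $s=z+b$. Write its points as $(Z(s),B(s))$. The functions $Z$ and $B$ are nondecreasing and sum to $s$, so they are Lipschitz. A point $(b,c)\in\Gamma$ has parameter $s=2b+c$.

Fix $U$ and $\delta\in K^p$. For $s\in\mathbb R^p$, put $(b_j,c_j)=(B(s_j),Z(s_j)-B(s_j))$ if $j\notin U$, and $(b_j,c_j)=(s_j,0)$ if $j\in U$. Define

$$\rho_j=y-Xb+\sum_{i>j}\delta_ix_i,\qquad F_j(s)=x_j^T\rho_j-c_j,\qquad j=1,\dots,p.$$

Call a zero of $F$ *admissible* if $\rho_j\in\mathbb Rx_j$ for at most one $j$.

**Lemma A.3.** Let $N\subset\mathbb R$ be null. For almost all $(X,y)$, the following holds for all $U$ and $\delta$. At every admissible zero $s$, no $s_j$ lies in $N$, and $F$ has an invertible derivative.

*Proof.* There are countably many pairs $(U,\delta)$, so fix one. Regard $F$ as a smooth function of $(b,c)$ and the data $\theta=(X,y)$.

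We first show that its derivative in $\theta$ is onto at an admissible zero. Choose $m$ such that $\rho_j\notin\mathbb Rx_j$ for all $j\neq m$. With $b$ fixed, use $(X,\rho_m)$ as variables in place of $(X,y)$. Then

$$F_j+c_j=\begin{cases}x_m^T\rho_m,&j=m,\\ x_j^T\big(\rho_m-\sum_{m<i<j}\delta_ix_i\big)-\delta_j,&j>m,\\ x_j^T\big(\rho_m+\sum_{j<i\le m}\delta_ix_i\big),&j<m.\end{cases}$$

Pair equation $m$ with a variation of $\rho_m$ along $x_m$. Pair equation $j\neq m$ with a variation $h_j\perp x_j$ of $x_j$ such that $h_j^T\rho_j\ne0$. In the order $m,m+1,\dots,p,m-1,\dots,1$, the resulting Jacobian is triangular with nonzero diagonal.

By the implicit function theorem, the admissible solutions $(\theta,b,c)$ are covered by countably many neighborhoods of the following kind. There are local coordinates $\theta=(\theta',\theta'')$, with $\theta'\in\mathbb R^p$, in which $\partial F/\partial\theta'$ is invertible and $F=0$ is equivalent to $\theta'=\Psi(\theta'',b,c)$ for a smooth $\Psi$. The map

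$$(s,\theta'')\mapsto\big(\Psi(\theta'',b(s),c(s)),\theta''\big)$$

is locally Lipschitz between spaces of equal dimension.

Discard the images of the points where some $s_j$ lies in $N$ or is a point of nondifferentiability of $B$. Discard also the images of the points where the derivative of this map is singular. By (L1), only a null set of data is lost. At the remaining zeros, $D_sF=-(\partial F/\partial\theta')D_s\Psi$ is invertible. ∎

*Proof of Theorem 1(a).* Almost every $X$ has the following properties, for all $w\in K^p$ and all $j,l$.

- **(G1)** No two columns are parallel.
- **(G2)** If $Xw\in\operatorname{span}(x_j,x_l)$, then $w_i=0$ for $i\notin\{j,l\}$.
- **(G3)** If $x_j^TXw\in K$, then $w_i=0$ for $i\ne j$.

Indeed, since $n\ge3$, each of the countably many possible violations confines one column, given the others, to a proper affine subspace.

Apply Lemma A.3 with a null set $N\supset K$. By (G1), a rest point with nonzero residual gives an admissible zero for $\delta=0$. Such zeros are isolated, because the derivative is invertible, so there are countably many. By Lemma A.2, it remains to exclude a limit run with a move.

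*Case 1: no $\rho(t)$ vanishes.* Shift time by a multiple of $p$ so that a move occurs at a time $m\in\{1,\dots,p\}$. Take $b=b(p)$ and $\delta=(\delta(1),\dots,\delta(p))$. Then $\rho_j=\rho(j)$, and (R1) gives a zero $s$ of $F$. By (R2), $s_m\in K$.

This zero is admissible. To see this, suppose $\rho(j)\in\mathbb Rx_j$ and $\rho(l)\in\mathbb Rx_l$ with $1\le j<l\le p$. Then $\rho(l-1)\in\mathbb Rx_l$, and

$$\sum_{j<i<l}\delta_ix_i=\rho(j)-\rho(l-1)\in\operatorname{span}(x_j,x_l).$$

By (G2), the sum vanishes. Hence $\rho(j)\in\mathbb Rx_j\cap\mathbb Rx_l=\{0\}$, which is excluded in this case. We have found an admissible zero with $s_m\in N$, contrary to Lemma A.3.

*Case 2: $\rho(t_0)=0$ for some $t_0$.* Then $\rho(t)=X(b(t_0)-b(t))$ with $b(t_0)-b(t)\in K^p$. By (R2) and (G3), the residuals just before and just after any move of a coordinate $l$ lie in $\mathbb Rx_l$.

Take a move of coordinate $j$ at time $t$. At least one of $\rho(t)$ and $\rho(t-1)$ is a nonzero multiple of $x_j$. If $\rho(t)\ne0$, none of the next $p-1$ updates is a move, since the first such move would violate (G1). If $\rho(t-1)\ne0$, none of the preceding $p-1$ updates is a move, since the last such move would violate (G1).

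By (R1) and (R2), either $b(t)$ or $b(t-1)$ is therefore a rest point with nonzero residual and $s_j\in K$. This again contradicts Lemma A.3. ∎

*Proof of Theorem 1(b).* Let $N_0$ be the null set on which the monotone function $S$ has no finite derivative, and let $E=\{s:Z(s)\in N_0\setminus D\}$. Both $Z(E)$ and $B(E)=S(N_0\setminus D)$ are null. By (L2), $Z'=B'=0$ almost everywhere on $E$. Since $Z'+B'=1$ almost everywhere, $E$ is null. Use $N=K\cup E$ in the preceding proof.

The limit $\beta^*$ is a rest point with $U=\emptyset$ and nonzero residual. Its parameters avoid $N$, so $S$ has a finite derivative $\sigma_j\ge0$ at each $z_j^*=\beta_j^*+x_j^Tr^*$. Put $\Sigma=\operatorname{diag}(\sigma_j)$. For $\delta=0$ we have $F(s)=X^Ty-(W+W^T)B(s)-Z(s)$, with $B$ and $Z$ applied coordinate-wise. Its derivative at the limit is

$$-\{I+(W+W^T)\Sigma\}(I+\Sigma)^{-1}.$$

Hence $I+\Sigma(W+W^T)$ is invertible.

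Let $e^k=\beta^k-\beta^*$, so that $z^k-z^*=-W^Te^k-We^{k-1}$. Induction over the coordinates shows that $z^k-z^*=O(\|e^{k-1}\|)$. Therefore

$$e^k=Te^{k-1}+o(\|e^{k-1}\|),\qquad T=-(I+\Sigma W^T)^{-1}\Sigma W.\tag{A.4}$$

The calculation behind the Ostrowski–Reich theorem shows that $T$ has no eigenvalue of modulus one. Suppose $Tv=\mu v$, with $v\ne0$ complex and $|\mu|=1$. Then $v_j=0$ whenever $\sigma_j=0$. Put $a=\sum_{\sigma_j>0}|v_j|^2/\sigma_j>0$ and $w=\bar v^TWv$. The eigenvalue equation gives $\mu(a+\bar w)=-w$. Taking moduli yields $a+2\operatorname{Re}w=0$. Thus $a+\bar w=-w\neq0$, and $\mu=1$. But then $\{I+\Sigma(W+W^T)\}v=0$, a contradiction.

We finish with the usual cone argument. Split $e=e_-+e_+$ along the stable and unstable subspaces of $T$. Choose norms on these subspaces, and $q\in(0,1)$, such that $|Te_-|\le q|e_-|$ and $|Te_+|\ge|e_+|/q$. Put $|e|=\max(|e_-|,|e_+|)$, and choose $\varepsilon>0$ with $q+\varepsilon<1<1/q-\varepsilon$.

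For large $k$, the remainder in (A.4) has norm at most $\varepsilon|e^{k-1}|$. If $|e_+^k|>|e_-^k|$ for some such $k$, then

$$|e_+^{k+1}|\ge(1/q-\varepsilon)|e_+^k|>(q+\varepsilon)|e_+^k|\ge|e_-^{k+1}|.$$

The error would then grow geometrically, contrary to convergence. So $|e^k|=|e_-^k|$ for all large $k$, and $|e^{k+1}|\le(q+\varepsilon)|e^k|$. ∎

### A.4 Convergence for Every Design

In this subsection $X$ is fixed and $P$ is concave on $[0,\infty)$. If $(b,c)\in\Gamma$ and $b\ne0$, optimality gives $P'_-(b)\le c\le P'_+(b)$. Concavity then implies that $P'(b)$ exists and equals $c$. Consider the four *branches*

$$\Gamma\cap\{b>0\},\qquad\Gamma\cap\{b<0\},\qquad\{0\}\times\mathbb R,\qquad\mathbb R\times\{0\}.$$

The first three cover $\Gamma$. Any two points of one branch satisfy $(b-b')(c-c')\le0$.

**Lemma A.4.**

(a) For almost all $y$, the rest points have countably many residuals.

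(b) Let $P$ be strictly concave on $(0,\infty)$. Fix $\alpha\in\mathbb R^p$, an index $l$, and $\kappa\in\mathbb R$. For almost all $y$, there is no $b$ whose residual $\rho$ satisfies both $(b_j,x_j^T\rho+\alpha_j)\in\Gamma$ for all $j$ and $x_l^T\rho+\alpha_l=\kappa$.

*Proof.* Take $\alpha=0$ in (a). Fix a branch for each $j$; there are finitely many choices. Consider all pairs $(\rho,b)$ for which $(b_j,x_j^T\rho+\alpha_j)$ lies in the chosen branch for each $j$. Attach to each pair the vectors $y=\rho+Xb$ and $u=\rho-Xb$. The differences between two pairs satisfy $\Delta\rho^TX\Delta b\le0$, so

$$\|\Delta y\|\le\|\Delta u\|,\qquad\|\Delta\rho\|^2\le\Delta\rho^T\Delta u.\tag{A.5}$$

By (L3), $y=R(u)$ for a Lipschitz map $R:\mathbb R^n\to\mathbb R^n$. By (L1), for almost all $y$ the map $R$ has an invertible derivative at every preimage of $y$. These preimages are isolated, hence countable. Since $\rho=(y+u)/2$, part (a) follows.

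For (b), use only the first three branches. On each of them, $c$ determines $b$. Let $E$ be the set of vectors $u$ arising from pairs with $x_l^T\rho+\alpha_l=\kappa$. It is $\sigma$-compact, hence measurable.

If two points of $E$ differ by a multiple of $x_l$, then $\Delta\rho^T\Delta u=0$. By (A.5), $\Delta\rho=0$, so $\Delta b=0$ and $\Delta u=0$. Thus $E$ meets each line parallel to $x_l$ at most once. It is null by Fubini's theorem, and so is $R(E)$. ∎

**Lemma A.5.** For almost all $y$, every convergent run satisfies

$$\|r^k-r^*\|\le M\|\beta^k-\beta^{k-1}\|$$

for some $M<\infty$ and all large $k$.

*Proof. Step 1: the null set.* For each of the first three branches and each integer $m$, consider the points $(c,-b)$ with $(b,c)$ in the branch and $|b|\le m$. They lie on the filled graph of a bounded nondecreasing function, and hence in the graph of the subdifferential of a finite convex function. Fix one such convex function in each case.

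There are countably many ways to choose $g_1,\dots,g_p$ among these functions. For each choice put $g(\rho)=\sum_jg_j(x_j^T\rho)$. Then $\partial g(\rho)=\sum_jx_j\partial g_j(x_j^T\rho)$ (Rockafellar 1970, theorems 23.8 and 23.9). Let $\pi(u)$ be the unique $\rho$ with $u-\rho\in\partial g(\rho)$. This proximal map is monotone and Lipschitz.

Call $u$ *regular* if

- $\pi$ has a derivative $G$ at $u$, and $2G-I$ is invertible;
- for each $j$, either $G^Tx_j=0$, or $\partial g_j$ is single-valued at $x_j^T\pi(u)$ and has a finite derivative $\kappa_j$ there.

Each $\partial g_j$ is differentiable outside a null set. By (L2), applied to $x_j^T\pi$, the second condition holds for almost all $u$. Now apply (L1) to the map $u\mapsto2\pi(u)-u$. For almost all $y$ and all choices of the $g_j$, every solution of $2\pi(u)-u=y$ is regular. Fix such a $y$.

*Step 2: a failing sequence.* Suppose the bound fails for a run converging to $\beta^*$. Along a subsequence, with $\varepsilon=\|r^k-r^*\|>0$, we have

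$$\|\beta^k-\beta^{k-1}\|=o(\varepsilon),\qquad r^k-r^*=\varepsilon v+o(\varepsilon),\qquad\|v\|=1.$$

We may assume that each $(\beta_j^k,c_j^k)$ stays in one branch. Choose $g_j$ with $-\beta_j^k\in\partial g_j(c_j^k)$. In the limit, $-\beta_j^*\in\partial g_j(c_j^*)$, where $c^*=X^Tr^*$. Thus $u=r^*-X\beta^*$ satisfies $\pi(u)=r^*$ and $2\pi(u)-u=y$, so it is regular.

Let $V=\ker G$. Monotonicity gives $h^TGh\ge0$ for all $h$, which implies $V=\ker G^T$. Hence $G$ maps $V^\perp$ bijectively onto itself. Define the nonnegative convex functions

$$\tilde g_j(\tau)=g_j(c_j^*+\tau)-g_j(c_j^*)+\beta_j^*\tau,\qquad\tilde g(h)=\sum_j\tilde g_j(x_j^Th).$$

Put $d=\beta^*-\beta^k$ and $\tau_j=c_j^k-c_j^*$. Using (A.1),

$$d_j\in\partial\tilde g_j(\tau_j),\qquad\tau_j=\varepsilon x_j^Tv+o(\varepsilon),\qquad Xd=\varepsilon v+o(\varepsilon).\tag{A.6}$$

Also, for any fixed $h$, the vector $a_\varepsilon=\pi(u+\varepsilon h)-r^*$ satisfies

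$$a_\varepsilon=\varepsilon Gh+o(\varepsilon),\qquad\varepsilon h-a_\varepsilon\in\partial\tilde g(a_\varepsilon).\tag{A.7}$$

*Step 3: $v$ is orthogonal to $V$.* Eventually $\varepsilon x_j^Tv/2$ lies between $0$ and $\tau_j$. Convexity gives $\tilde g_j(\varepsilon x_j^Tv/2)\le d_j\varepsilon x_j^Tv/2$. Summing over $j$,

$$\tilde g(\varepsilon v/2)\le\varepsilon v^TXd/2=\varepsilon^2/2+o(\varepsilon^2).$$

For $h\in V$ we have $a_\varepsilon=o(\varepsilon)$, and the subgradient inequality from (A.7) gives

$$\tilde g(\varepsilon v/2)\ge\varepsilon^2h^Tv/2+o(\varepsilon^2).$$

Thus $h^Tv\le1$ for every $h$ in the subspace $V$, and so $v\perp V$.

*Step 4: the contradiction.* Let $\Pi$ be the orthogonal projection onto $V^\perp$, and put $H=\sum_{x_j\notin V}\kappa_j\Pi x_jx_j^T$. The projection removes every column $x_j\in V$. For the other columns, regularity gives $d_j=\kappa_j\tau_j+o(\varepsilon)$. Applying $\Pi$ to the last equation of (A.6) yields $Hv=v$.

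Choose $h\in V^\perp$ with $Gh=v$. Applying $\Pi$ to (A.7) in the same way yields $h-v=Hv$. Hence $h=2v\neq0$ and $(2G-I)h=0$, contrary to regularity. ∎

**Lemma A.6.** Let $y$ be as in Lemma A.5. Suppose a run converges and, for each $j$, the inputs $z_j^k$ eventually stay in an interval on which $S$ is Lipschitz. Then the convergence is linear.

*Proof.* Let $L>0$ be a common Lipschitz constant. The convex function $\phi(z)=\max_b\{zb-b^2/2-P(b)\}$ has subgradient $S(z)$. If $z'$ and $z$ are successive late inputs of one coordinate, its update lowers $Q$ by

$$\phi(z)-\phi(z')-S(z')(z-z')=\int_{z'}^z\{S(\xi)-S(z')\}\,d\xi\ge\frac{\{S(z)-S(z')\}^2}{2L}.$$

The inequality holds because $S$ is monotone and $L$-Lipschitz between $z'$ and $z$. Thus, for large $k$,

$$Q(\beta^{k-1})-Q(\beta^k)\ge\|\beta^k-\beta^{k-1}\|^2/(2L).\tag{A.8}$$

Put $\Delta_k=Q(\beta^k)-Q(\beta^*)$, which is nonnegative by descent and lower semicontinuity. Expanding the square,

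$$\Delta_k=\tfrac12\|r^k-r^*\|^2+\sum_j\big\{P(\beta_j^k)-P(\beta_j^*)-c_j^*(\beta_j^k-\beta_j^*)\big\}.$$

Each term in the sum is eventually nonpositive. If $\beta_j^*\ne0$, this follows from concavity and $c_j^*=P'(\beta_j^*)$.

Suppose instead that $\beta_j^*=0$ and $\beta_j^k>0$ infinitely often. Along those indices, comparison with zero gives $P(\beta_j^k)\le z_j^k\beta_j^k\to0$. Concavity gives $P(b)\le P(\beta_j^k)+c_j^k(b-\beta_j^k)$ for $b>0$. In the limit, $P(b)\le c_j^*b$, as required. Negative values are treated symmetrically, and the term vanishes when $\beta_j^k=0$.

Lemma A.5 and (A.8) now give $\Delta_k\le M^2L(\Delta_{k-1}-\Delta_k)$ for large $k$. So $\Delta_k$ decays geometrically. By (A.8) the steps do too, and summing them proves the lemma. ∎

*Proof of Theorem 2.* By Lemmas A.2 and A.4(a), convergence follows once moves are excluded.

In case (i), $K=\{0\}$, so there are no moves.

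In case (ii), $U=\emptyset$. Shift a limit run so that it moves at a time $l\in\{1,\dots,p\}$. Then $b=b(p)$ solves the system in Lemma A.4(b), with $\alpha_j=\sum_{i>j}\delta(i)x_j^Tx_i$ and some $\kappa\in K$. There are countably many possible triples $(\alpha,l,\kappa)$, so this happens only for a null set of $y$.

The rate in case (i) follows from Lemma A.6. In case (ii), suppose a limiting input $z_l^*$ belongs to the given countable set. Since $\beta_l^*\in\{S(z_l^*-),S(z_l^*),S(z_l^*+)\}$, the number $x_l^Tr^*=z_l^*-\beta_l^*$ then belongs to a fixed countable set. Lemma A.4(b), with $\alpha=0$, excludes this for almost all $y$. Lemma A.6 applies again. ∎

### A.5 Construction of the Exceptional Data

*Proof of Proposition 1(a).* We first construct a nonconvergent recursion, and then realize it as coordinate descent.

Let $\theta=(1,2,-3)$, $a=(-15,6,-1)$, $\eta_1=1$ and $\eta_2=-1$. Then $\sum\theta_m=0$ and $\sum\theta_m^2=14$. The sums $\sum a_m\theta_m^d$ for $d=1,2,3,4$ equal $0,0,60,0$.

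The state $e\in\mathbb R^9$ has coordinates $w_{im}$ ($i=1,2$; $m=1,2,3$), followed by $u,v_1,v_2$. Let $A$ be the symmetric matrix with entry $1$ between $w_{im}$ and $u$, entry $\theta_m$ between $w_{im}$ and $v_i$, and zeros elsewhere. Update cyclically by $e_j\leftarrow f_j((Ae)_j)$.

For $w_{im}$ use the function $\xi+\eta_ia_m\xi^3$, whose derivative is positive on $[-0.1,0.1]$. For $u$ use $\xi/6$. For $v_i$ use a function $h_i$ chosen below. One sweep then acts by

$$u^+=u+10(v_1^3-v_2^3),\qquad v_i^+=h_i(14v_i+180\eta_iuv_i^2).\tag{A.9}$$

For large real $k$, define

$$u(k)=\tfrac1{20}\sin\log k,\qquad v_2(k)=k^{-1/4},\qquad v_1(k)=\Big\{k^{-3/4}+\frac{u(k+1)-u(k)}{10}\Big\}^{1/3},$$

and $\xi_i(k)=14v_i(k)+180\eta_iu(k)v_i(k)^2$. Then $v_i\sim k^{-1/4}$, $v_i'\sim-\frac14k^{-5/4}$, and $\xi_i'=14v_i'+O(k^{-3/2})$.

For $k\ge k_0$, with $k_0$ a large integer, the equation $h_i(\xi_i(k))=v_i(k+1)$ therefore defines a smooth function on $(0,\xi_i(k_0)]$. Its derivative is positive and tends to $1/14$ at zero. Extend it by $\xi/14$ for $\xi\le0$. Take $k_0$ large enough that also $|u(k)+\theta_mv_i(k)|\le0.1$ for $k\ge k_0$.

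The prescribed sequences solve (A.9), and $u(k)$ does not converge. Each $f_j$ vanishes at zero. It is $C^1$, with positive derivative, on a compact interval $I_j$ containing zero and all the arguments used.

Choose $\varepsilon>0$ such that $f_j'\ge\varepsilon$ on each $I_j$ and $I-\varepsilon A$ is positive definite. Choose $\xi_j^\circ$ so that the intervals $\xi_j^\circ+I_j$ are disjoint subsets of $(0,\infty)$. Take $\Phi\in C^1[0,\infty)$ with $\Phi(0)=0$, $\Phi'\ge\varepsilon$, $\Phi'=\varepsilon$ outside a bounded set, and $\Phi'(\xi_j^\circ+\xi)=f_j'(\xi)$ for $\xi\in I_j$. Define an even penalty by

$$P(0)=0,\qquad P'(b)=\lambda+\varepsilon\Phi^{-1}(b)-b\quad(b>0).$$

Then $-1+\varepsilon/\max\Phi'\le P''\le0$, and $P'$ is eventually constant. For large $\lambda$, $P'$ is bounded and bounded away from zero. Moreover, $S(\lambda+\varepsilon\xi)=\Phi(\xi)$ for $\xi\ge0$.

Choose $X$ with $X^TX=I-\varepsilon A$; its columns can be centered if $n\ge10$. Put $\beta_j^\circ=\Phi(\xi_j^\circ)$, and choose $y$ with $X^Ty=\lambda\mathbf 1+\varepsilon\xi^\circ-\varepsilon A\beta^\circ$. At $\beta=\beta^\circ+e$, the input of coordinate $j$ is $\lambda+\varepsilon\{\xi_j^\circ+(Ae)_j\}$. Its output is $\beta_j^\circ+f_j((Ae)_j)$. Coordinate descent thus reproduces the nonconvergent recursion. ∎

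*Proof of Proposition 1(b).* Let $\kappa=1+\sqrt2$. Let $P$ be continuous, with slopes $\kappa+1$, $\kappa-1$ and $0$ on $[0,100]$, $[100,200]$ and $[200,\infty)$. Comparing the three affine pieces gives

$$S(z)=\begin{cases}z-\kappa-1,&\kappa+1<z<100+\kappa,\\ z-\kappa+1,&100+\kappa<z<200,\\ z,&z>201.\end{cases}$$

Take $x_1=(1,0)$, $x_2=(1,1)/\sqrt2$, $x_3=(0,1)$ and $x_4=(1,-1)/\sqrt2$. Zero rows may be appended to obtain any $n\ge2$. Write the residual as $(\kappa+1,0)+\rho$. For $j=2,4$, write $\beta_j=100+e_j$ and $d_j^k=e_j^k-e_j^{k-1}$.

Update 1 sets $\rho_1=0$, provided the resulting $\beta_1$ lies in $(0,99)$. Update 3 sets $\rho_2=0$, provided the resulting $\beta_3$ exceeds $201$. For $j=2,4$, the input is $100+\kappa+\zeta$ with $\zeta=e_j+x_j^T\rho$. If $0<|\zeta|\le1$, the new value of $e_j$ is $f(\zeta)=\zeta+\operatorname{sgn}\zeta$.

Under these provisos, sweep $k$ ends with $\rho=(-d_2^k-d_4^k,\,d_4^k)/\sqrt2$, and

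$$e_2^{k+1}=f(e_2^k+d_4^k/2),\qquad e_4^{k+1}=f(e_4^k-d_2^{k+1}/2).$$

Substitution shows that these equations are solved, for $k\ge1$, by the sequences

$$e_2^k=(-1)^{k+1}(1+4^{-k}),\qquad e_4^k=(-1)^k(1+4^{-k}/2),\qquad k\ge0.$$

The two arguments of $f$ are $(-1)^k4^{-k}/4$ and $(-1)^{k+1}4^{-k}/8$, so no tie occurs.

Start at $k=1$, choosing $\beta_1$ and $\beta_3$ to produce the stated $\rho$. Throughout, $|e_j|\le2$ and $|\rho_i|<6$. The equation $y=X\beta+r$ therefore keeps $\beta_1$ within $9$ of $y_1-100\sqrt2-\kappa-1$, and $\beta_3$ within $9$ of $y_2$. All the provisos hold when $160<y_1<230$ and $y_2>220$. For each such response, the run oscillates forever. ∎
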